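# Which invariant measure does the moment hierarchy compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment relaxations of Korda, Henrion and Mezić for invariant measures of polynomial maps when the objective has many minimizers. The logarithmic barrier then selects the analytic center of the optimal set, and we find the limit of these centers. On a ball of any dimension, they converge to the physical measure whenever it is ergodic and equivalent to the Lebesgue measure. No simulation data is needed, and inexact data produces a mixture of the physical measure with a singular extremal measure. For topologically exact Collet–Eckmann maps of an interval we compute the leading term of the error at relaxation order $k$. It is a Green–Kubo covariance times the Lyapunov exponent, divided by $\log k$. If all critical points lie in the interval, this term vanishes identically only for Chebyshev polynomials, for which the center is exact at every order.

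## 1 Introduction

We determine which invariant measure the semidefinite hierarchy of Korda, Henrion and Mezić [10] produces when its objective does not single one out. The question comes from the first numerical example in [10]. For the logistic map $x^+=2x^2-1$ on $[-1,1]$, minimizing the square of the first moment gives an accurate approximation of the physical measure. However, $\frac13\delta_1+\frac23\delta_{-1/2}$ is also invariant with first moment zero, so the convergence theorem of [10] does not explain this outcome. The choice is left to the solver. Interior-point methods follow a central path, which here ends at the *analytic center* of the optimal set. We therefore study these centers as the relaxation order $k$ grows.

Our first result identifies their limit on a ball. Suppose that some invariant measure is equivalent to the Lebesgue measure. Then, with no objective at all, the centers converge to the time average of the equilibrium measure $\omega$ of the ball (Theorem 1). In the ergodic case this is the physical measure $\mu$. Fitting finitely many moments to data does not change the limit if the data is exact. Inexact data moves part of the mass to a singular measure that solves a problem of ergodic optimization [9] (Theorem 2).

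Our main result is the exact speed of convergence in dimension one (Theorem 3). For a topologically exact Collet–Eckmann map with Lyapunov exponent $\lambda$, the center $y^k$ assigns to each polynomial $f$ the value
$$
\ell_{y^k}(f)=\int f\,d\mu+\frac{\lambda}{\log k}\,\sigma\Big(\frac{d\omega}{d\mu},f\Big)+o\Big(\frac1{\log k}\Big),\tag{1}
$$
where $\sigma$ is the asymptotic covariance of Birkhoff sums. Polynomials of degree $k$ resolve the dynamics only up to time $\lambda^{-1}\log k$, and the bias is comparable to that of a time average of this length. We also show that the leading term is really present (Theorem 4). Among quadratic maps in this class, the logistic map is, up to sign, the only one for which all moments converge faster than $1/\log k$.

The hierarchy goes back to [7] in dimension one and has a data-driven version [4]. The theorems of [10, 4] identify its limit only when the minimizer is unique. A different hierarchy [14] converges to an invariant density in $L^2$ or $L^\infty$, assumed unique. The densities covered by (1) are never in $L^2$, by Lemma 3 below. Maximum entropy methods [5, 3] select a density through a Boltzmann entropy objective, which the semidefinite program does not contain.

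The closest work concerns analytic centers without dynamics. By the generalized Pell equations of Lasserre [11] and Lasserre and Xu [12], the center of the unconstrained moment relaxation on a ball is the moment vector of $\omega$; see [8, Theorem 3.4 and Remark 3.6]. This settles the case where $\omega$ is itself invariant and fits the data. To our knowledge, the general case has not been studied. Our proofs use Berezin's inequalities [2], the kernel bound for Christoffel functions found in [15], Gordin's martingale decomposition [6], and inverse branches in the manner of [13].

Section 2 defines the analytic centers. Section 3 finds their limit and Section 4 their speed of convergence. Section 5 applies the results to quadratic maps.

## 2 Problem statement

Let $T:\mathbb R^{n_x}\to\mathbb R^{n_x}$ be a polynomial map of degree $d\ge1$, and let $X=\{x: g(x)\ge0\}$ with $g(x)=1-x^\top x$. An *invariant measure* is a $T$-invariant Borel probability measure supported in $X$. We write $\nu(f)=\int f\,d\nu$.

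The order $k$ runs over the integers for which $dk=2m$ is even. Given $y=(y_\alpha)_{|\alpha|\le 2m}$, let $\ell_y$ be the linear functional with $\ell_y(x^\alpha)=y_\alpha$. Let $v_m$ be the vector of monomials of degree at most $m$. The relaxation proposed in [10] for physical measures is
$$
\begin{array}{ll}
\min\limits_y & F(y)=\sum_{\alpha\in I}(y_\alpha-z_\alpha)^2\\
\text{s.t.} & y_0=1,\qquad \ell_y(V\circ T-V)=0\quad\forall\,V\in\mathbb R[x]_k,\\
& M(y):=\ell_y(v_mv_m^\top)\succeq0,\qquad M(gy):=\ell_y(g\,v_{m-1}v_{m-1}^\top)\succeq0 .
\end{array}\tag{2}
$$
Here $I$ is a fixed finite set of multi-indices, possibly empty, and $z$ is the data. Denote the feasible set by $Y_k$. Its elements satisfy $|y_\alpha|\le1$. Every pointwise accumulation point of a sequence of elements of $Y_k$, $k\to\infty$, is the moment sequence of an invariant measure [10, proof of Theorem 2].

Call an invariant measure *admissible* if its moments indexed by $I$ equal $z$.

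**Assumption 1.** Some admissible measure has a nonzero absolutely continuous part.

This assumption follows from the hypotheses of each theorem below. It implies that the optimal value of (2) is zero and that both matrices are positive definite at some optimal point. The strictly concave barrier
$$
\mathcal B(y)=\log\det M(y)+\log\det M(gy)
$$
therefore has a unique maximizer $y^k$ on the optimal set, the *analytic center*. A measure whose moment sequence is an accumulation point of $(y^k)$ is called a *limit measure*. Limit measures are admissible.

**Remark 1 (Central path).** Let $y(t)$ minimize $F-t\mathcal B$ over $Y_k$. Comparison with $y^k$ gives $\mathcal B(y(t))\ge\mathcal B(y^k)$ and $F(y(t))=O(t)$. Hence $y(t)\to y^k$ as $t\downarrow0$. Our results concern this exact limit, which a numerical solver only approximates.

## 3 Limit of the analytic centers

In this section we rewrite the barrier as a determinant on a sphere and pass to the limit in the optimality condition.

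### 3.1 Lifting to the sphere

Let $\mathbb S=\{(x_0,x):x_0^2+x^\top x=1\}$. We denote by $\omega$ both the uniform probability measure on $\mathbb S$ and its projection to $X$. The latter has density proportional to $g^{-1/2}$.

A polynomial function of degree at most $j$ on $\mathbb S$ is uniquely of the form $p(x)+x_0q(x)$ with $\deg p\le j$ and $\deg q\le j-1$. Extend $\ell_y$ by $\ell_y(p+x_0q)=\ell_y(p)$. Let $e=(e_1,\dots,e_N)^\top$ be an $L^2(\omega)$-orthonormal basis of these functions for $j=m$. Rotation invariance gives $e^\top e\equiv N$.

The matrix $G(y)=\ell_y(ee^\top)$ is congruent to $M(y)\oplus M(gy)$ by a change of basis independent of $y$. We may therefore replace $\mathcal B$ by
$$
B(y)=\tfrac1N\log\det G(y).
$$
For $G(y)\succ0$ define
$$
h_y=\tfrac1N e^\top G(y)^{-1}e,\qquad \beta_y=\tfrac1N e^\top G(y)e .
$$
These functions do not depend on the choice of $e$. They are even in $x_0$, so they are polynomials in $x$ of degree at most $2m$. Finally, let
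$$
K_m\phi(\xi)=\tfrac1N\int_{\mathbb S}\big(e(\xi)^\top e(\xi')\big)^2\phi(\xi')\,d\omega(\xi').
$$
This is a symmetric Markov operator. For $n_x=1$ it is the Fejér mean of order $2m$.

**Lemma 1.** *Let $G(y)\succ0$.*

1. *We have $h_y\beta_y\ge1$ on $X$ and $\ell_y(h_y)=1$. The derivative of $B$ at $y$ is $y'\mapsto\ell_{y'}(h_y)$.*
2. *We have $B(y)\le\omega(\log\beta_y)$. If $y$ is the moment vector of $\rho\,\omega$, then $B(y)\ge\omega(\log\rho)$.*
3. *We have $\omega(\phi\beta_y)=\ell_y(K_m\phi)$ for continuous $\phi$. If $\phi$ is a polynomial, then $\deg K_m\phi\le\deg\phi$ and $K_m\phi\to\phi$ as $m\to\infty$.*

**Proof:** Part 1 follows from the Cauchy–Schwarz inequality and the formula for the derivative of $\log\det$.

For part 2, choose $e$ so that $G(y)$ is diagonal, with entries $G_i$. Then $\beta_y=\sum_iG_ie_i^2/N$, and in the second case $G_i=\omega(\rho e_i^2)$. Both claims follow from Jensen's inequality.

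The identity in part 3 follows from the definitions. Since $K_m$ commutes with the orthogonal group, it acts as a scalar on each space of spherical harmonics and does not raise degrees. Let $\deg\phi=j$, and choose $e$ to contain a basis of the polynomials of degree at most $m-j$. Only $o(N)$ basis elements remain. With $\Pi$ the orthogonal projection onto the span of $e$,
$$
\omega(\phi K_m\phi)=\tfrac1N\sum_i\|\Pi(\phi e_i)\|^2=\tfrac1N\sum_i\|\phi e_i\|^2+o(1)=\omega(\phi^2)+o(1).
$$
As $K_m$ is a contraction of $L^2(\omega)$, this gives $K_m\phi\to\phi$. $\square$

### 3.2 Convergence of the centers

**Lemma 2.** *Let $\mu=\rho\,\omega$ be an invariant measure and $A=\{\rho>0\}$. Suppose that $t\mu$ is dominated by an admissible measure, with $t>0$. Let $\nu=\varphi\mu+\nu_s$ be the Lebesgue decomposition of a limit measure with respect to $\mu$. Then $\varphi\circ T=\varphi$ holds $\mu$-almost everywhere, and*
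$$
t\int_A\frac{d\omega}{\varphi}\le1 .\tag{3}
$$

**Proof:** The measure $T_*(\varphi\mu)$ is absolutely continuous with respect to $\mu$ and dominated by $\nu$. It is thus dominated by $\varphi\mu$, and the masses agree. So $\varphi\mu$ is $T$-invariant, which implies $\varphi\circ T=\varphi$.

The moment vector of an admissible measure $\mu'$ is optimal in (2). Since $y^k$ maximizes $B$ on the optimal set, Lemma 1 gives $\mu'(h_{y^k})\le1$. Hence $t\,\omega(\rho h_{y^k})\le1$. For a polynomial $\phi$ nonnegative on $X$, it follows that
$$
t\,\omega\big(\sqrt{\phi\rho}\big)^2\le t\,\omega(\rho h_{y^k})\,\omega(\phi\beta_{y^k})\le\ell_{y^k}(K_m\phi).
$$
Along the subsequence defining $\nu$, the right-hand side tends to $\nu(\phi)$. The inequality $t\,\omega(\sqrt{\phi\rho})^2\le\nu(\phi)$ extends to bounded Borel $\phi\ge0$ by approximation in $L^1(\omega+\nu)$, and to all Borel $\phi\ge0$ by monotone convergence.

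Choose $A'\subset A$ with $\mu(A')=1$ and $\nu_s(A')=0$, and take $\phi=\mathbf 1_{A'}\,\rho^{-1}(\varphi+\varepsilon)^{-2}$. With $J=\int_A(\varphi+\varepsilon)^{-1}d\omega$ we obtain $tJ^2\le J$. Letting $\varepsilon\downarrow0$ proves (3). $\square$

**Theorem 1.** *Let $I=\emptyset$ and let $\mu=\rho\,\omega$ be an invariant measure.*

1. *If $\mu$ is ergodic, every limit measure dominates $\omega(\{\rho>0\})\,\mu$.*
2. *If $\rho>0$ almost everywhere, then $y^k$ converges pointwise to the moment sequence of*
$$\bar\omega=\lim_{n\to\infty}\frac1n\sum_{j<n}T^j_*\omega .$$
*If in addition $\mu$ is ergodic, then $\bar\omega=\mu$ is the physical measure.*

**Proof:** In part 1 the function $\varphi$ is constant, and we apply (3) with $t=1$.

In part 2, the ergodic theorem shows that $\bar\omega$ exists. Its density with respect to $\mu$ is the conditional expectation of $1/\rho$ given the invariant sets. Thus $\bar\omega$ is invariant, is equivalent to $\omega$, and agrees with $\omega$ on invariant sets. Apply Lemma 2 to $\bar\omega$ with $t=1$. We get $\omega(1/\varphi)\le1$, while $\omega(\varphi)=\bar\omega(\varphi)\le1$. Since $\varphi+1/\varphi\ge2$, this forces $\varphi=1$ and $\nu_s=0$. So $\bar\omega$ is the only limit measure. $\square$

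### 3.3 Effect of the data

Let $R\subset\mathbb R^I$ be the compact convex set of vectors $(\nu(x^\alpha))_{\alpha\in I}$ with $\nu$ invariant.

**Theorem 2.** *Let $\mu$ be an ergodic invariant measure equivalent to $\omega$, and let $z^\mu\in R$ be its moment vector. Let $z$ be in the relative interior of $R$, and put*
$$
t^\star=\max\{t\in[0,1]: z\in tz^\mu+(1-t)R\}>0 .
$$
*If $z=z^\mu$, the only limit measure is $\mu$. Otherwise $t^\star<1$, and every limit measure has the form $t^\star\mu+(1-t^\star)\nu'$ with $\nu'$ invariant and singular. The moment vector of $\nu'$ is the point where the ray from $z^\mu$ through $z$ leaves $R$.*

**Proof:** By the definition of $t^\star$, some admissible measure dominates $t^\star\mu$. Lemma 2 shows that $\varphi$ is a constant $t\ge t^\star$. The limit measure is admissible and $\nu_s=\nu-t\mu$ is $T$-invariant, so $t\le t^\star$. The last statement follows from the maximality of $t^\star$. $\square$

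In particular, $\nu'$ maximizes over all invariant measures a linear functional that is not constant on $R$.

**Remark 2 (Continuous time).** The same proofs apply to the relaxations of [10] for polynomial vector fields, with the invariance of $\varphi$ checked for each time-$t$ map. Part 2 of Theorem 1 then covers every divergence-free polynomial field tangent to the boundary of the ball.

## 4 Speed of convergence

In this section $X=[-1,1]$, $I=\emptyset$, and $\omega$ has density $w(x)=1/(\pi\sqrt{1-x^2})$. By the Markov–Lukács theorem, every $y\in Y_k$ is the moment vector of a probability measure on $X$.

**Assumption 2.** We have $T(X)=X$, and $T$ is topologically exact: every nondegenerate interval in $X$ is mapped onto $X$ by some iterate. Moreover, $\inf_\nu\nu(\log|T'|)>0$, where the infimum is over all invariant measures.

For topologically exact maps, the last condition is equivalent to the topological Collet–Eckmann condition and is implied by the Collet–Eckmann condition [16, Corollaries A and C].

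By [16, Corollaries A and B], $T$ has an exponentially mixing invariant measure $\mu=r\,dx$ with $r\in L^p(dx)$ for some $p>1$. This measure comes from a Young tower over an interval, on which $r$ is bounded below [18, Theorem 1]. Since $r\circ T\ge r/|T'|$, exactness extends the lower bound to $X$.

Let $\mathcal L$ be the Perron–Frobenius operator with respect to $dx$, and let $P\phi=\mathcal L(r\phi)/r$. Thus $\mu(\phi\cdot\psi\circ T)=\mu(P\phi\cdot\psi)$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, $\|\cdot\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant, and $|E|$ for Lebesgue measure. Put $\bar\phi=\phi-\mu(\phi)$ and $S_n\phi=\sum_{j<n}\phi\circ T^j$. Besides exactness, we use only
$$
r\ge c,\qquad r\in L^p(dx),\qquad \|P^n\bar\phi\|_1\le Ce^{-cn}\|\phi\|_{\rm Lip}.\tag{4}
$$
In particular $c|E|\le\mu(E)\le C|E|^{1-1/p}$. The positive constants $c,C$ may change from line to line and depend on fixed functions and parameters, but never on $k$ or $n$. Finally, set
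$$
u=\frac{d\omega}{d\mu}=\frac wr,\qquad \lambda=\mu(\log|T'|)>0,\qquad H=\frac{\log k}{\lambda}.
$$
The symbol $O(H^{-\infty})$ means $O(H^{-q})$ for every $q$.

### 4.1 Mixing estimates

Define $\tau\ge0$ on $X$ by the rational function $\tau^2=(1-x^2)T'^2/(1-T^2)$. The Bernstein–Szegő inequality states that $\tau\le d$.

**Lemma 3.** *Every interval $J\subset X$ satisfies $T^nJ=X$ for $n\ge C\log(4/|J|)$. The function $u$ is bounded, and $u\circ T\le\tau u$ almost everywhere.*

**Proof:** Apply (4) to the tent function $\phi$ of height one on $J$. Since $P^n\phi$ vanishes outside $T^nJ$, we get $|X\setminus T^nJ|\le Ce^{-cn}|J|^{-2}$. Once this is less than $1/2$, the interval $T^nJ$ contains $[-\frac12,\frac12]$, which a fixed iterate maps onto $X$.

The inequality $u\circ T\le\tau u$ restates $r\circ T\ge r/|T'|$. As $u$ is bounded on $[-\frac12,\frac12]$ and $\tau\le d$, it is bounded on $X$. $\square$

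In the next lemma, functions on $X$ are extended by zero.

**Lemma 4.** *For $n\ge1$, $|t|\le1$ and $\phi$ Lipschitz on $X$,*
$$
\int_{\mathbb R}|\mathcal L^n\phi(x+t)-\mathcal L^n\phi(x)|\,dx\le C|t|^c\|\phi\|_\infty+2\int_X\min\Big\{\|\phi\|_\infty,\frac{\|\phi\|_{\rm Lip}}{|(T^n)'|}\Big\}dx .
$$

**Proof:** We may assume that $|t|$ is small and nonzero. Suppose that an interval $J$ satisfies $|T^jJ|\le2|t|$. Then $|J|\le Ce^{-cj}$ by Lemma 3, and $c|J|\le\mu(T^jJ)\le C|t|^{1-1/p}$. Together these give $|J|\le\varepsilon_j^2$, where $\varepsilon_j=C(|t|e^{-j})^c<1$.

Let $\mathcal C$ consist of $\pm1$ and the zeros of $T'$ in $X$. Define
$$
E=\{x\in X:\operatorname{dist}(T^{n-j}x,\mathcal C)>2\varepsilon_j\ \text{ for }0\le j\le n\}.
$$
Invariance of $\mu$ gives $|X\setminus E|\le C\sum_j\varepsilon_j^{1-1/p}\le C|t|^c$.

For $x\in E$, let $J_j$ be the component of $X\cap T^{-j}[T^nx-|t|,T^nx+|t|]$ containing $T^{n-j}x$. It has length at most $\varepsilon_j^2$ and lies at distance more than $\varepsilon_j$ from $\mathcal C$. Hence $T^n$ maps $J_n$ diffeomorphically onto $[T^nx-|t|,T^nx+|t|]$. Since $|T''/T'|\le C/\operatorname{dist}(\cdot,\mathcal C)$, the oscillation of $\log|(T^n)'|$ on $J_n$ is at most $C\sum_j\varepsilon_j\le C|t|^c$.

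Let $\eta(x)\in J_n$ solve $T^n\eta(x)=T^nx+t$. The map $\eta$ preserves each component of $\{(T^n)'\ne0\}$, so it is injective. It satisfies
$$
\eta'=1+O(|t|^c),\qquad |\eta(x)-x|\le 2/|(T^n)'(x)|,
$$
and consequently $|X\setminus\eta(E)|\le C|t|^c$. For measurable $\psi$ with $|\psi|\le1$, a change of variables gives
$$
\int\psi(x)\,\mathcal L^n\phi(x+t)\,dx=\int_E\psi(T^nx)\,\phi(\eta(x))\,dx+O(|t|^c\|\phi\|_\infty).
$$
Subtract $\int\psi\,\mathcal L^n\phi\,dx=\int_X(\psi\circ T^n)\,\phi\,dx$ and take the supremum over $\psi$. $\square$

By (4) and the density of Lipschitz functions in $L^1(\mu)$, we have $\mathcal L^n\frac12\to r$ in $L^1(dx)$. Also $|(T^n)'|\to\infty$ almost everywhere, because $\lambda>0$. Lemma 4 thus yields $\int|r(x+t)-r(x)|\,dx\le C|t|^c$. Mollifying and truncating from below, we obtain for each $\delta\in(0,\frac12]$ a function $r_\delta$ with
$$
r_\delta\ge c,\qquad\int_X|r-r_\delta|\,dx\le\delta,\qquad\|r_\delta\|_{\rm Lip}\le\delta^{-C}.\tag{5}
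$$

Let $\mathcal D$ be the vector space of $\phi\in\bigcap_{q<\infty}L^q(\mu)$ for which $\|P^n\bar\phi\|_1$ decays exponentially. By interpolation, so does $\|P^n\bar\phi\|_q$ for every $q<\infty$. Following Gordin [6], put
$$
\gamma_\phi=\sum_{j\ge1}P^j\bar\phi,\qquad \hat\phi=\bar\phi+\gamma_\phi-\gamma_\phi\circ T,
$$
so that $P\hat\phi=0$. The asymptotic covariance of $\phi,\psi\in\mathcal D$ is
$$
\sigma(\phi,\psi)=\lim_{n\to\infty}\frac{\mu(S_n\bar\phi\,S_n\bar\psi)}n=\mu(\hat\phi\hat\psi)=\mu(\bar\phi\bar\psi)+\sum_{j\ge1}\mu\big(\bar\phi\cdot\bar\psi\circ T^j+\bar\psi\cdot\bar\phi\circ T^j\big).
$$

**Lemma 5.** *Let $\phi$ be one of $1/r$, $u$, $\log|T'|$. For each $\delta\in(0,\frac12]$ there is $\phi_\delta$ with $\|\phi-\phi_\delta\|_1\le\delta$ and $\|\phi_\delta\|_{\rm Lip}\le\delta^{-C}$, and we can take $0\le u_\delta\le\|u\|_\infty$. These three functions belong to $\mathcal D$. Moreover, for every $\phi\in\mathcal D$ and $2\le q<\infty$,*
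$$
\Big\|\max_{j\le n}|S_j\bar\phi|\Big\|_q\le C\sqrt n,\qquad \lim_{n\to\infty}\frac1n\mu\big(u\,(S_n\bar\phi)^2\big)=\sigma(\phi,\phi).\tag{6}
$$

**Proof:** The functions
$$
1/r_\delta,\qquad\min\{\|u\|_\infty,\ \min(w,1/\delta)/r_\delta\},\qquad\log\max(|T'|,\delta)
$$
have Lipschitz norm at most $\delta^{-C}$. By (5) and Hölder's inequality, their errors in $L^1(\mu)$ are at most $C\delta^c$. It remains to replace $\delta$ by a power of $\delta$. Then (4) gives $\|P^n\bar\phi\|_1\le2\delta+C\delta^{-C}e^{-cn}$, and optimizing over $\delta$ shows that $\phi\in\mathcal D$.

For $\phi\in\mathcal D$ we have $S_j\bar\phi=S_j\hat\phi+\gamma_\phi\circ T^j-\gamma_\phi$, where the $\hat\phi\circ T^j$ are reverse martingale differences. The first bound in (6) follows from the Burkholder and Doob inequalities and from $\|\max_{j\le n}|\gamma_\phi\circ T^j|\|_q\le Cn^{1/q}$.

For the limit, let $j=\lfloor n^{1/4}\rfloor$. Since $u$ is bounded and $\|S_n\bar\phi\circ T^j-S_n\bar\phi\|_2=O(j)$, we may replace $S_n\bar\phi$ by $S_n\bar\phi\circ T^j$. Then
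$$
\mu\big(u\,(S_n\bar\phi)^2\circ T^j\big)=\mu\big(P^ju\,(S_n\bar\phi)^2\big)=\|S_n\bar\phi\|_2^2+O(n\|P^j\bar u\|_2),
$$
by the first bound with $q=4$. $\square$

We can now show that polynomials of degree $k$ are mixed shortly after time $H$.

**Lemma 6.** *Fix $\varepsilon>0$. If $V\in\mathbb R[x]_k$ and $n\ge(1+\varepsilon)H$, then $\|P^n\bar V\|_1\le CH^{-2}\|V\|_\infty$.*

**Proof:** Assume $\|V\|_\infty=1$ and $k$ large. Let $\phi=Vr_\delta\min\{1,(1-x^2)/\delta\}$, where $\delta$ is a sufficiently high power of $1/H$. By (5) and Bernstein's inequality $|V'|\sqrt{1-x^2}\le k$,
$$
\int_X|\phi-Vr|\,dx\le H^{-2},\qquad\|\phi\|_\infty\le H^C,\qquad\|\phi\|_{\rm Lip}\le kH^C .
$$
Let $j=\lceil(1+\varepsilon/2)H\rceil$. Applying (6) to $\log|T'|$ shows that $|(T^j)'|\ge k^{1+\varepsilon/4}$ outside a set of measure $O(H^{-\infty})$. Hence the bound of Lemma 4 for $\mathcal L^j\phi$ is at most $H^{-2}$ whenever $|t|\le H^{-C}$.

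Mollification gives $\psi$ with $\|\psi\|_{\rm Lip}\le H^C$ and
$$
\|P^jV-\psi/r\|_1=\int_X|\mathcal L^j(Vr)-\psi|\,dx\le2H^{-2}.
$$
Approximating $1/r$ by Lemma 5, we find that $P^jV$ is within $3H^{-2}$ in $L^1(\mu)$ of a function with Lipschitz norm at most $H^C$. Apply (4) for the remaining $n-j\ge\varepsilon H/2-1$ steps. $\square$

### 4.2 Asymptotics of the optimal barrier value

We obtain the error in the moments by perturbing the barrier. For a polynomial $f$ define
$$
\Phi_k(f)=\max_{y\in Y_k}\big(B(y)+\ell_y(f)\big),\qquad B_\infty=-\mu(u\log u).
$$
The next two lemmas determine $\Phi_k(f)-B_\infty$ up to $o(1/H)$.

**Lemma 7.** *Let $\mu(f)=0$ and $\phi=u+f$. Then $\liminf_k H(\Phi_k(f)-B_\infty)\ge\frac12\sigma(\phi,\phi)$.*

**Proof:** Let $y$ attain the maximum. Since $G(y)\succ0$, there are Lagrange multipliers $\kappa\in\mathbb R$ and $V\in\mathbb R[x]_k$ such that
$$
h_y+f=\kappa+V-V\circ T .
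$$
Applying $\ell_y$ gives $\kappa=1+\ell_y(f)=O(1)$. As $h_y\ge0$, we have $V\circ T-V\le C$ on $X$.

Normalize $\min_XV=0$. By Markov's inequality $|V'|\le k^2\|V\|_\infty$, there is an interval of length $1/(2k^2)$ on which $V\le\|V\|_\infty/2$. By Lemma 3 it covers $X$ after $O(H)$ iterations. Thus $\|V\|_\infty\le\|V\|_\infty/2+O(H)$, that is, $\|V\|_\infty=O(H)$.

Let $\varphi\ge\frac12$ be bounded and let $y'$ be the moment vector of $\varphi\mu=(\varphi/u)\,\omega$. Concavity of $B$ and Lemma 1 give
$$
B_\infty+\mu(u\log\varphi)\le B(y')\le B(y)+\mu(\varphi h_y)-1 .
$$
Substituting for $h_y$, we obtain
$$
\Phi_k(f)-B_\infty\ge\mu(u\log\varphi)+\mu(f\varphi)-\kappa\big(\mu(\varphi)-1\big)-\mu\big(\varphi(V-V\circ T)\big).\tag{7}
$$

Fix $\varepsilon>0$ and a bounded $\psi$ with $P\psi=0$. Then $\psi\in\mathcal D$, $\mu(\psi)=0$ and $\hat\psi=\psi$. Choose
$$
n=\lceil(1+\varepsilon)H\rceil+1,\qquad v=S_n\psi/n,\qquad\varphi=1+\max\{v,-\tfrac12\}.
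$$
By (6), $\|\varphi-1-v\|_1=O(H^{-\infty})$. So we may replace $\varphi$ by $1+v$ in the last three terms of (7). Since $v-Pv=\psi\circ T^{n-1}/n$, Lemma 6 gives
$$
\mu\big((1+v)(V-V\circ T)\big)=\tfrac1n\mu(\psi\,P^{n-1}\bar V)=O(H^{-2}).
$$
Moreover $\log\varphi\ge v-v^2/2-|v|^3$, and $\|v\|_3^3=O(n^{-3/2})$. Therefore
$$
\Phi_k(f)-B_\infty\ge\mu(\phi v)-\tfrac12\mu(uv^2)-o(1/H).
$$
We have $n\,\mu(\phi v)=\sum_{j<n}\mu(\psi P^j\bar\phi)\to\mu(\psi\hat\phi)$, because $\mu(\psi\cdot\gamma_\phi\circ T)=0$. Also $n\,\mu(uv^2)\to\mu(\psi^2)$ by (6). Letting $k\to\infty$ and then $\varepsilon\downarrow0$, the lower limit is at least $\mu(\psi\hat\phi)-\frac12\mu(\psi^2)$.

Finally, take $\psi=\psi_0-(P\psi_0)\circ T$, where $\psi_0$ is bounded and tends to $\hat\phi$ in $L^2(\mu)$. Then $P\psi=0$ and $\psi\to\hat\phi$, which proves the claim. $\square$

The upper bound needs a dual certificate: a nonnegative function close to $u$ that differs from $1-f$ by a coboundary. The usual averaging along orbits does not suffice, because $u$ need not be bounded away from zero. We instead redistribute the values of $1-f$ along each orbit in proportion to $u$.

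**Lemma 8.** *Let $\mu(f)=0$, $f\le1$ on $X$, and $\phi=u+f$. Then $\limsup_k H(\Phi_k(f)-B_\infty)\le\frac12\sigma(\phi,\phi)$.*

**Proof:** *Step 1: the certificate.* Fix $\varepsilon\in(0,\frac14)$. By the ergodic theorem and dominated convergence, we can fix $l$ such that the Lipschitz function $\Lambda=l^{-1}\log^+|(T^l)'|\ge0$ satisfies $\mu(\Lambda)\le(1+\varepsilon)\lambda$. Cut an orbit segment into blocks of length $l$ and average over the $l$ possible offsets. This gives
$$
|(T^j)'|\le C\exp(S_j\Lambda)\qquad\text{for all }j .\tag{8}
$$

Let $a=1-f\ge0$, and let $\tilde u=u_\delta$ with $\delta=H^{-8}$. Put $n=\lfloor(1-2\varepsilon)H\rfloor$ and $n'=n+\lceil n^{2/3}\rceil$. Define
$$
\chi(s)=\min\big\{1,\ ((1-\varepsilon)\log k+1-s)_+\big\},\qquad
\theta_j=\Big(1-\frac{S_j\tilde u}{n}\Big)_+\chi(S_j\Lambda)\quad(0\le j<n'),
$$
and $\theta_{n'}=0$. Then $\theta_0=1$. Also $\theta_j\circ T\ge\theta_{j+1}$, since $\tilde u$ and $\Lambda$ are nonnegative. Set
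$$
W=\sum_{j<n'}(a\circ T^j)\,\theta_{j+1},\qquad
h=a+W\circ T-W=\sum_{j<n'}(a\circ T^j)(\theta_j\circ T-\theta_{j+1}).\tag{9}
$$
Thus $0\le h\le CH$ and $\mu(h)=1$. Where $\theta_j\ne0$, inequality (8) gives $|(T^i)'|\le Ck^{1-\varepsilon}$ for all $i\le j$. Hence $W$ and $h$ have Lipschitz norms at most $H^Ck^{1-\varepsilon}$.

*Step 2: the dual bound.* Let $y\in Y_k$ with $G(y)\succ0$, and let $\nu$ be a measure on $X$ representing $y$. By Jackson's theorem, $W$ is within $C\|W\|_{\rm Lip}/k$ of a polynomial of degree at most $k$. The invariance constraints therefore give
$$
\nu(h)=1-\ell_y(f)+O(k^{-\varepsilon/2}).
$$
The Fejér means satisfy $\|K_mh-h\|_\infty\le C\|h\|_{\rm Lip}\,k^{-1}\log k=O(k^{-\varepsilon/2})$. Put $h_*=h+1/k$. From Lemma 1 and $\log\beta_y\le h_*\beta_y-1-\log h_*$ we obtain
$$
B(y)\le\nu(K_mh_*)-1-\omega(\log h_*)=-\ell_y(f)-\omega(\log h_*)+O(k^{-\varepsilon/2}).
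$$
Since $\mu(h_*-u)\ge0$, it follows that
$$
\Phi_k(f)-B_\infty\le\mu(\Delta)+O(k^{-\varepsilon/2}),\qquad\Delta=u\log\frac u{h_*}-u+h_* .\tag{10}
$$
Note that $0\le\Delta\le CH$.

*Step 3: the certificate on typical orbits.* Let $E$ be the set of points at which the following hold:

- $|u-\tilde u|\circ T^j\le H^{-4}$ for $0\le j\le n'$;
- $S_{n'}\Lambda\le(1-\varepsilon)\log k$;
- $|S_j\bar u|+|S_j\bar\phi|\le n^{3/5}$ for $j\le n'$;
- $|S_j\bar\phi-S_n\bar\phi|\le n^{2/5}$ for $|j-n|\le n^{2/3}$.

The first condition fails on a set of measure $O(H^{-3})$, by the choice of $\delta$. The others fail on a set of measure $O(H^{-\infty})$, by (6) and $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$.

Let $k$ be large and consider a point of $E$. All factors $\chi$ in the sum for $h$ equal one. The sequence $U_j=S_{j+1}\tilde u-\tilde u$ is nondecreasing with bounded increments, and $U_0=0$, $U_{n'-1}>n$. For every $j<n'$,
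$$
\theta_j\circ T-\theta_{j+1}=\frac1n\int_0^{\tilde u}\mathbf 1\{U_j+s<n\}\,ds .
$$
Let $j(s)$ be the first index with $U_j+s\ge n$. Summing in (9) gives
$$
h=\frac1n\int_0^{\tilde u}S_{j(s)}a\,ds .
$$
We have $S_{j(s)}u=n+O(1)$, and hence $|j(s)-n|\le n^{3/5}+O(1)$. Since $a=u-\bar\phi$, we conclude that
$$
h=\tilde u\Big(1-\frac{S_n\bar\phi}{n}+O(n^{-3/5})\Big)\quad\text{on }E.\tag{11}
$$

*Step 4: integration.* The complement of $E$ contributes $O(H^{-2})$ to $\mu(\Delta)$. On $E\cap\{u<H^{-3}\}$, equation (11) gives $1/k\le h_*\le CH^{-3}$, so $\Delta=O(H^{-2})$ there. On the rest of $E$,
$$
\zeta:=\frac{h_*}{u}-1=-\frac{S_n\bar\phi}{n}+O(n^{-3/5})=O(n^{-2/5}),
$$
and $\Delta=u(\zeta-\log(1+\zeta))=(\frac12+o(1))\,u\zeta^2$. By (6) and the triangle inequality in $L^2(\omega)$,
$$
\mu(\Delta)\le\frac{\sigma(\phi,\phi)+o(1)}{2n}.
$$
Insert this in (10), let $k\to\infty$, and then let $\varepsilon\downarrow0$. $\square$

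### 4.3 Leading term of the error

**Theorem 3.** *Let Assumption 2 hold and let $I=\emptyset$. Then for every polynomial $f$,*
$$
\lim_{k\to\infty}\ \log k\,\big(\ell_{y^k}(f)-\mu(f)\big)=\lambda\,\sigma(u,f).
$$

**Proof:** The center $y^k$ attains $\Phi_k(0)$, so $s\,\ell_{y^k}(\bar f)\le\Phi_k(s\bar f)-\Phi_k(0)$ for every $s\in\mathbb R$. For small $|s|$, Lemmas 7 and 8 give
$$
\limsup_{k\to\infty}\ sH\,\ell_{y^k}(\bar f)\le s\,\sigma(u,f)+\tfrac12s^2\sigma(f,f).
$$
Divide by $|s|$ and let $s\to0$ from each side. $\square$

It remains to decide whether the limit can vanish for all $f$.

**Theorem 4.** *Let Assumption 2 hold and let $I=\emptyset$.*

1. *If $\tau$ has a zero in $X$, then for some $j$ the sequence $\log k\,(y^k_j-\mu(x^j))$ has a finite nonzero limit.*
2. *If all complex critical points of $T$ lie in $X$, then $\tau$ has a zero in $X$ unless $T$ or $-T$ is a Chebyshev polynomial. In that exceptional case, $y^k$ is the moment vector of $\mu=\omega$ for every $k$.*

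**Proof:** *Part 1.* We first show that $\sigma(u,u)>0$. Suppose not. Then $\hat u=0$, so
$$
u-1=\gamma\circ T-\gamma,\qquad\gamma=\sum_{j\ge1}P^j\bar u .\tag{12}
$$
We will deduce that large values of $\gamma$ are extremely rare. Put $w_j=\mathcal L^jw=rP^ju$. By Lemma 5, $\int_X|w_j-r|\,dx\le Ce^{-cj}$.

Let $Q$ be a large integer. The points $\pm1$ and the complex critical points of $T$ have $O(Q)$ images under $T^0,\dots,T^Q$. So there is an open disc of radius $c/Q$, with a diameter in $X$, that avoids all these images. Let $J$ be the middle half of this diameter.

For $j\le Q$, the inverse branches $\eta$ of $T^j$ on the disc are univalent and omit $\pm1$. Hence each $\arccos\eta$ has a univalent determination. On $J$ we have $\pi w_j=\sum_\eta|(\arccos\eta)'|$, where the sum is over the branches mapping $J$ into $X$. Koebe's distortion estimate gives $|w_j'|\le CQw_j$ on $J$. Since $\int_Jw_j\,dx\le1$, it follows that $w_j\le CQ$ and $|w_j'|\le CQ^2$ there.

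Averaging $w_j-w_Q$ over subintervals of $J$ of length $|J|e^{-cj/2}$ now yields
$$
\sup_J|w_j-w_Q|\le CQe^{-cj/2}\qquad(j\le Q).
$$
In the series for $\gamma$, bound each of the first $C\log Q$ terms by $\|\bar u\|_\infty$. For the other $j\le Q$, write $P^j\bar u=(w_j-w_Q)/r+P^Q\bar u$. We obtain, on $J$,
$$
|\gamma|\le C\log Q+Q|P^Q\bar u|+\sum_{j>Q}|P^j\bar u| .
$$
Thus $|\gamma|\le C\log Q$ on $J$ outside a set of measure $Ce^{-cQ}$.

By Lemma 3, $T^iJ=X$ for some $i\le C\log Q$. This iterate has Lipschitz constant at most $Q^C$, and $|\gamma\circ T^i-\gamma|\le Ci$ by (12). Hence $\mu(|\gamma|>C\log Q)\le Ce^{-cQ}$. Taking $Q=n^2$ and using (12) again,
$$
\mu\big(|S_nu-n|>C\log n\big)\le Ce^{-cn^2}.\tag{13}
$$

On the other hand, let $\tau(x_*)=0$. Then $\tau(x)^2\le C|x-x_*|$, and Lemma 3 gives $u\circ T^j\le Cd^j\tau$ for $j\ge1$. So $S_nu\le C$ almost everywhere on $\{x\in X:|x-x_*|\le d^{-2n}\}$. This set has $\mu$-measure at least $cd^{-2n}$, which contradicts (13). Hence $\sigma(u,u)>0$.

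Next, suppose that $\sigma(u,f)=\sum_{j\ge0}\mu(\hat u\,P^j\bar f)$ vanishes for all polynomials $f$. A Lipschitz function is a uniform limit of polynomials with bounded Lipschitz norms. By (4) and dominated convergence, $\sigma(u,f)=0$ for Lipschitz $f$ as well. For $\psi=u-u_\delta$ we have
$$
\|P^j\bar\psi\|_2^2\le C\min\{\delta,\ \delta^{-C}e^{-cj}\}.
$$
So $\sigma(u,u)=\sigma(u,\psi)\to0$ as $\delta\downarrow0$, a contradiction. Thus $\sigma(u,x^j)\ne0$ for some $j$, and Theorem 3 applies.

*Part 2.* The polynomials $(1-x^2)T'^2$ and $1-T^2$ both have degree $2d$, and all zeros of the first lie in $X$. If their quotient has no zero in $X$, it is therefore constant. Then $(1-x^2)T'^2=d^2(1-T^2)$, whose polynomial solutions of degree $d$ are $\pm\cos(d\arccos x)$.

These maps preserve $\omega$, so $\mu=\omega$ by ergodicity. Lemma 1 gives $B(y)\le\log\omega(\beta_y)=0$ on $Y_k$, with equality for the moment vector of $\omega$. This vector is therefore $y^k$, in agreement with [11, 8]. $\square$

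## 5 Examples

### 5.1 Logistic map

Let $T(x)=2x^2-1$ and $F(y)=(y_1-z)^2$. For $z=0$, the case computed in [10], the measure $\omega$ is admissible. Its moment vector is then the analytic center at every order, as it would be with no objective.

Every invariant measure satisfies $\nu(x)=2\nu(x^2)-1\ge2\nu(x)^2-1$, with equality only for Dirac measures. Hence $R=[-\frac12,1]$, and the endpoints are attained only by $\delta_{-1/2}$ and $\delta_1$. By Theorem 2, the centers converge to the moments of
$$
(1-z)\,\omega+z\,\delta_1\quad(0\le z<1),\qquad\qquad(1+2z)\,\omega-2z\,\delta_{-1/2}\quad(-\tfrac12<z\le0).
$$
Any small error in a simulated first moment thus creates an atom at a repelling fixed point.

### 5.2 Quadratic family

Consider $x^+=1-bx^2$ on $[1-b,1]$, rescaled affinely to $X$. Assumption 2 holds for a set of parameters $b<2$ of positive Lebesgue measure accumulating at $2$ [1, 17]. For each of them, the centers without data converge to the physical measure, and the error in some moment is asymptotic to a nonzero multiple of $1/\log k$. Halving this error requires, asymptotically, squaring the relaxation order. At $b=2$ the error is zero at every order.

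## 6 Conclusion

The logarithmic barrier acts as a selection rule among invariant measures. It selects the physical measure when that measure is ergodic with an almost everywhere positive density. For the interval maps of Section 4, the equilibrium measure leaves a bias of order $1/\log k$ with an explicit coefficient. The accuracy observed for the logistic map comes from the coincidence of its physical and equilibrium measures.

Our results do not identify the limit when the physical measure is singular, as in the Hénon and Lorenz examples of [10]. The speed of convergence in higher dimensions, or with exact moment data, also remains open.
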